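\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Gh}{\hat\Gamma}
\newcommand{\Ex}{\mathcal{E}^*}
\newcommand{\sk}{\mathfrak{s}(\Lambda\|\bar n)}

\title{Sharp Regret Bounds for Robust Offline Policy Learning\\ from Multiple Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to learn, from bandit feedback logged by several sources, a policy with small regret under every mixture of the sources with weights in a set $\Lambda$. Carranza and Athey bounded the excess worst-case regret by a product of the entropy integral $\kappa$ of the policy class and a covering term for $\Lambda$, and left optimality open. We prove a bound of order $(\kappa+\sqrt{\log(1/\delta)})\sigma+w$, where $\sigma$ and $w$ are the radius and the Gaussian width of $\Lambda$ after each source is scaled by its standard error. For every class of at least three policies and every $\Lambda$, under a per-source sample size condition, we show that the first term is unavoidable and that the full bound is unavoidable on some subset of $\Lambda$. Up to a universal constant, it is therefore the smallest valid bound that is monotone in $\Lambda$. We also obtain the minimax rate on the full simplex with unequal sample sizes, and the minimax rate for a single source with any number of actions.
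\end{abstract}

\section{INTRODUCTION}

A decision policy is often trained on records from several sites and then deployed in a population whose composition is unknown. \citet{CA} model that population as a mixture of $k$ source distributions with weights in a known set $\Lambda$. They seek the policy in a class $\Pi$ whose largest regret over these mixtures is smallest. Their main theorem bounds the excess over this optimum, with probability $1-\delta$, by
\begin{equation}\label{eq:old}
C\kappa(\Pi)\sqrt{V\,\frac{\sk}{n}\,\log\frac{|\Lambda_\epsilon|}{\delta}}+2B\epsilon+o_p\Big(\sqrt{\sk/n}\Big).
\end{equation}
Here $n$ is the total sample size, $\kappa(\Pi)$ is an entropy integral, $V$ is a second moment of the doubly robust scores, and $B$ bounds the rewards. The skewness $\sk$ measures how far $\Lambda$ reaches from the sampling proportions, and $\Lambda_\epsilon$ is a minimal $\ell_1$ cover of $\Lambda$.

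The covering term can be costly. For the full simplex, $\log|\Lambda_\epsilon|$ grows like $k\log n$ at the required resolution, and it multiplies the complexity of $\Pi$. It is also unclear how much of this cost a better learner could avoid. The learner sees $\Lambda$ only through a maximum, and a maximum can be much easier to estimate than the individual quantities being maximized. What, then, is the statistical price of robustness to $\Lambda$?

We show that the price is additive and is measured by a Gaussian width. Theorem~\ref{thm:upper} gives a finite-sample upper bound with no discretization term. Theorem~\ref{thm:lower} gives lower bounds against all learners, including randomized and improper ones. The two match for every policy class with at least three elements and every $\Lambda$, in the sense that the hardest subset of $\Lambda$ attains the upper bound. They match on $\Lambda$ itself when $\Lambda$ is the full simplex or when the width term does not dominate. An example shows that passing to a subset is necessary in general. The main new tool is a random thinning of $\Lambda$ that removes most of its width while hiding, among the surviving weights, one that is strongly aligned with the unknown rewards.

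\section{RELATED WORK}

\textit{Offline Policy Learning.} With one source and two actions, rates of order $\sqrt{\mathrm{VC}(\Pi)/n}$ are due to \citet{KT} and \citet{AW}. \citet{ZAW} introduced $\kappa(\Pi)$ for several actions. The multi-action lower bounds of \citet{Zhan} and \citet{Wang} use the Natarajan dimension, which can be smaller than $\kappa(\Pi)^2$ by the logarithm of the number of actions. Our lower bound is in terms of $\kappa(\Pi)$ itself.

\textit{Multiple Source Adaptation.} The closest work is \citet{CA}, whose setting, estimator and objective we use. Skewness comes from \citet{MSS}, whose supervised learning bound is additive but contains $\log|\Lambda_\epsilon|$. \citet{AZ} introduced minimax regret optimization under distribution shift. They pay the logarithm of the number of test distributions and suspect that this is unavoidable in general. For the worst-case value over an $f$-divergence ball of group weights, \citet{Mandal} obtains a doubly robust bound with statistical term $\tilde O(\sqrt{k\log k/n})$. We know of no earlier lower bound that reflects the size of a general weight set.

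\textit{Gaussian Width.} The form of our upper bound is that of Chevet's inequality and the chain rule of \citet{Maurer}, and its proof uses generic chaining \citep{Tal}. Gaussian width gives the minimax rate for estimating a mean in a norm \citep{DL} and for linear stochastic optimization over a set \citep{YY}. Those lower bounds do not apply here, since our learner reports neither the mean nor the maximizing weight. Our problem is closer to estimating a nonsmooth functional, where plug-in rules can be suboptimal \citep{CL}. The thinning argument draws on the second moment method for percolation on trees \citep{Lyons} and on the idea of soft covering \citep{Wyner}.

\section{PRELIMINARIES}

\subsection{Setting}

Let $\cX$ be a context space, $\cA$ a finite action set, and $\Pi$ a class of at least two policies $\pi:\cX\to\cA$. Each source $s\in[k]$ has its own distribution of a context $X$ and potential rewards $(Y(a))_{a\in\cA}$, with expectation $\E_s$. The set $\Lambda$ is a nonempty compact subset of the simplex $\Delta([k])$. A randomized policy $P$ draws its action from a distribution that depends on the context. We write $\Delta(\Pi)$ for the mixtures of policies in $\Pi$.

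The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ denotes equality up to such constants. We assume that all suprema over $\Pi$ are measurable.

\subsection{Objective}

\begin{definition}[Mixture Regret]
Let $Q_s(P)=\E_s[Y(P(X))]$ and $Q_\lambda=\sum_s\lambda_sQ_s$. The \emph{mixture regret} and the \emph{worst-case regret} of $P$ are
\[
R_\lambda(P)=\sup_{\pi\in\Pi}Q_\lambda(\pi)-Q_\lambda(P),\qquad W_\Lambda(P)=\max_{\lambda\in\Lambda}R_\lambda(P).
\]
The \emph{excess regret} of $P$ is $W_\Lambda(P)-\inf_{\pi\in\Pi}W_\Lambda(\pi)$.
\end{definition}

\subsection{Data-Generating Processes}

Source $s$ supplies $n_s$ independent copies of $(X,A,Y(A))$, where $A$ is drawn from a logging policy $e_s(\cdot\mid X)$. The sources are independent. We put $n=\sum_sn_s$ and $\bar n=(n_s/n)_{s}$.

\subsection{Data Assumptions}

\begin{assumption}[Ignorability]\label{as:data}
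In each source $s$: (a) $|Y(a)|\le B$ for all $a$; (b) $A$ is independent of $(Y(a))_a$ given $X$; (c) $e_s(a\mid x)\ge\eta_s$ for all $x$ and $a$, where $0<\eta_s\le1/|\cA|$.
\end{assumption}

\begin{definition}[Minimax Excess Regret]
Fix $\Pi$, $B$, $(\eta_s)$, $(n_s)$ and $\delta$. A \emph{learner} knows these, the weight set and the logging policies, and maps the data to any randomized policy. We let $\Ex(\Lambda)$ be the infimum of the $r$ for which some learner has excess regret at most $r$ with probability at least $1-\delta$ on every instance satisfying Assumption~\ref{as:data}.
\end{definition}

\section{APPROACH}

\subsection{Nuisance Parameters}

The nuisance parameters are $\mu_s(x;a)=\E_s[Y(a)\mid X=x]$ and $\omega_s(x;a)=1/e_s(a\mid x)$. We use cross-fitting \citep{DML}. Split each source into two folds of size at least $n_s/3$. The estimates $\hat\mu_s,\hat\omega_s$ used on one fold may depend on the other fold of every source. Their errors are measured in the norm $\|f\|_s^2=\E_s\sum_af(X;a)^2$.

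\subsection{Policy Value and Regret Estimators}

The doubly robust score of an observation $(X,A,Y)$ from source $s$ is
\[
\Gh^s(a)=\hat\mu_s(X;a)+\big(Y-\hat\mu_s(X;a)\big)\,\hat\omega_s(X;a)\,\one\{A=a\}.
\]
We write $\Gamma^s$ for the score built from the true nuisance parameters. Let $\hat Q_s(\pi)$ be the average of the two fold means of $\Gh^s(\pi(X))$, extended linearly to $\Delta(\Pi)$. Replacing $Q_s$ by $\hat Q_s$ defines $\hat Q_\lambda$, $\hat R_\lambda$ and $\hat W_\Lambda$. The next assumption names the quantities that enter the bound.

\begin{assumption}[Score Moments]\label{as:score}
There are numbers $V_s>0$, $L\ge1$, $\ell_s\ge1$ and $\beta_s\ge0$ such that, with probability at least $1-\delta_0$, the fitted scores of both folds satisfy the following for every $s$, on a fresh observation:
\begin{enumerate}
\item[(a)] $\sup_{\pi\in\Pi}\E_s[\Gh^s(\pi(X))^2]\le V_s$;
\item[(b)] $\E_s\max_a\E_s[\Gh^s(a)^2\mid X]\le LV_s$;
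\item[(c)] $\max_a\Gh^s(a)^2\le\ell_sV_s$;
\item[(d)] $\|\hat\mu_s-\mu_s\|_s\,\|\hat\omega_s-\omega_s\|_s\le\beta_s$.
\end{enumerate}
\end{assumption}

When the logging policies are known, the choice $\hat\mu_s=0$, $\hat\omega_s=\omega_s$ satisfies this assumption with
\begin{equation}\label{eq:known}
V_s=B^2/\eta_s,\qquad L=1,\qquad\ell_s=1/\eta_s,\qquad\beta_s=\delta_0=0.
\end{equation}
In general one can always arrange $L=1$ by taking $V_s$ to be a bound on the left side of (b).

\subsection{Optimization Objective}

For $\cP\subset\Delta(\Pi)$, call $\hat P\in\cP$ an \emph{$\alpha$-minimizer} over $\cP$ if $\hat W_\Lambda(\hat P)\le\inf_{P\in\cP}\hat W_\Lambda(P)+\alpha$. The choice $\cP=\Pi$ gives a deterministic policy. The choice $\cP=\Delta(\Pi)$ gives a benchmark that is at least as small, and a convex problem.

\section{ALGORITHM}\label{sec:alg}

An $\alpha$-minimizer over $\Delta(\Pi)$ is found by the exponentiated gradient scheme of \citet{AZ} and \citet{CA}, which goes back to \citet{FS}. Let $\hat B$ be twice the largest absolute score in the sample, and let $q_1$ be uniform on $\Lambda_\epsilon$. For $i=1,\dots,I$, use a policy optimization oracle to compute
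\[
\pi_i\in\arg\max_{\pi\in\Pi}\E_{\lambda\sim q_i}\hat Q_\lambda(\pi),\qquad
q_{i+1}(\lambda)\propto q_i(\lambda)\exp\Big(\sqrt{8\log|\Lambda_\epsilon|/I}\;\hat R_\lambda(\pi_i)/\hat B\Big).
\]
Return the uniform mixture $\hat P$ of $\pi_1,\dots,\pi_I$.

\begin{lemma}\label{lem:eg}
$\hat P$ is an $\alpha$-minimizer over $\Delta(\Pi)$ with $\alpha=\hat B\big(\epsilon+\sqrt{\log|\Lambda_\epsilon|/(2I)}\big)$.
\end{lemma}

In our analysis the cover affects only $\alpha$ and the running time, so refining it has no statistical cost. \citet{CA} state \eqref{eq:old} for the last iterate, although their proof treats the mixture. Appendix~\ref{app:alg} proves Lemma~\ref{lem:eg} and shows that the last iterate can have constant excess regret.

\section{REGRET BOUNDS}

Full proofs of the results in this section are in Appendices~\ref{app:aux}--\ref{app:lower}.

\subsection{Complexity, Skewness and Width}

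\begin{definition}[Entropy Integral]
For a probability measure $\nu$ on $\cX$, let $d_\nu(\pi,\pi')=\nu(\pi\ne\pi')$. Let $N_{\mathrm H}(r)$ be the largest $r$-covering number of $(\Pi,d_\nu)$ over empirical measures $\nu$. The \emph{entropy integral} is $\kappa=\kappa(\Pi)=\int_0^1\sqrt{\log N_{\mathrm H}(\epsilon^2)}\,d\epsilon$.
\end{definition}

We assume $\kappa<\infty$. Since $|\Pi|\ge2$, we have $\kappa\ge\sqrt{\log2}$.

\begin{definition}[Radius and Width]
For $T\subset\R^k$, let $h_T(z)=\sup_{t\in T}\langle t,z\rangle$ and $w(T)=\E h_T(Z)$, where $Z$ is standard Gaussian. Put $t_\lambda=(\lambda_s\sqrt{V_s/n_s})_{s\in[k]}$ and $T_\Lambda=\{t_\lambda:\lambda\in\Lambda\}$. The \emph{radius} and \emph{width} of $\Lambda$ are
\[
\sigma=\max_{\lambda\in\Lambda}\|t_\lambda\|_2,\qquad w=w(T_\Lambda).
\]
\end{definition}

The skewness is $\sk=\max_{\lambda\in\Lambda}\sum_s\lambda_s^2/\bar n_s$. If every $V_s$ equals $V$, then $\sigma^2=V\sk/n$.

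\subsection{Mixture-Agnostic Regret Bound}

\begin{theorem}[Mixture-Agnostic Regret Bound]\label{thm:upper}
Let Assumptions~\ref{as:data} and~\ref{as:score} hold, and let $\delta\in(0,1/2]$. Put $\ell=\max_s\ell_s$ and $\beta=\max_{\lambda\in\Lambda}\sum_s\lambda_s\beta_s$. Suppose that, for a large enough universal $C$,
\begin{equation}\label{eq:size}
n_s\ge C\ell_s\log^4(e\ell)\big(\kappa^2+\log(k/\delta)\big)\quad\text{for all }s.
\end{equation}
Then with probability at least $1-\delta-\delta_0$, every $\alpha$-minimizer $\hat P$ over any $\cP\subset\Delta(\Pi)$ satisfies
\[
\max_{\lambda\in\Lambda}R_{\lambda}(\hat P)\le\inf_{P\in\cP}\max_{\lambda\in\Lambda}R_\lambda(P)+C\xi(\Lambda)+4\beta+\alpha,
\]
where
\[
\xi(\Lambda)=\Big(\kappa\log(eL)+\sqrt{\log(1/\delta)}\Big)\sigma+w.
\]
\end{theorem}

The policy class, the confidence level and the size of $\Lambda$ now contribute separate terms. The width satisfies
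\begin{equation}\label{eq:width}
w\le\sigma\sqrt k\qquad\text{and}\qquad w\le\sigma\sqrt{2\log|\Lambda_\epsilon|}+\epsilon\sqrt{2\log(2k)\max_sV_s/n_s}\quad\text{for all }\epsilon>0.
\end{equation}
Under \eqref{eq:known} and \eqref{eq:size}, the last term is at most $2B\epsilon$. So, up to constants, $\xi$ is never larger than an additive covering bound of the kind in \citet{MSS}. Section~\ref{sec:ex} shows that it can be smaller by a factor $\sqrt k$.

In the asymptotic regime of \citet{CA}, condition \eqref{eq:size} holds automatically.

\begin{corollary}\label{cor:dr}
Fix $k$, $\Pi$, $\delta$ and an instance satisfying Assumption~\ref{as:data}, and let $\min_sn_s\to\infty$. Suppose that $\|\hat\mu_s-\mu_s\|_s^2$ and $\|\hat\omega_s-\omega_s\|_s^2$ are $o_p(n_s^{-1/2})$, with the estimates clipped to $[-B,B]$ and $[1,1/\eta_s]$. Let
\[
V=\max_s\sup_{\pi\in\Pi}\E_s[\Gamma^s(\pi(X))^2]>0,\qquad\bar V=\max_s\E_s\max_a\E_s[\Gamma^s(a)^2\mid X],
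\]
and compute $w$ with $V_s=V$. With probability at least $1-\delta-o(1)$, every $\alpha$-minimizer over $\Pi$ or $\Delta(\Pi)$ has excess regret at most
\[
C\Big(\kappa\log(e\bar V/V)+\sqrt{\log(1/\delta)}\Big)\sqrt{V\,\frac{\sk}{n}}+Cw+\alpha.
\]
\end{corollary}

This removes the factor $\sqrt{\log n}$ that \eqref{eq:old} incurs for balanced sources as soon as $\Lambda$ contains a segment. The constant $\log(e\bar V/V)$ is absent from \eqref{eq:old}. It disappears if $V$ is replaced by $\bar V$ throughout. Appendix~\ref{app:var} shows that the deviation inequality behind \eqref{eq:old} also needs a factor that grows with $\bar V/V$.

\subsection{Regret Lower Bound}

In this subsection, $\sigma$, $w$ and $\xi$ are computed with the values \eqref{eq:known}.

\begin{theorem}[Regret Lower Bound]\label{thm:lower}
Let $|\Pi|\ge3$ and $\delta\in(0,1/10]$, and suppose that $\eta_sn_s\ge\kappa^2+\log(k/\delta)$ for all $s$. Then for every $\Lambda$:
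\begin{enumerate}
\item[(a)] $\Ex(\Lambda)\ge c\big(\kappa+\sqrt{\log(1/\delta)}\big)\sigma$;
\item[(b)] there is a finite set $\Lambda'\subset\Lambda$ with $\Ex(\Lambda')\ge c\,\xi(\Lambda)$;
\item[(c)] if $\Lambda=\Delta([k])$, then $\Ex(\Lambda)\ge c\,\xi(\Lambda)$.
\end{enumerate}
\end{theorem}

In (b) the learner knows $\Lambda'$ and is judged only on $\Lambda'$. Since $\xi$ is monotone under inclusion, the two theorems give the following characterization.

\begin{corollary}\label{cor:sharp}
If $|\Pi|\ge3$, $\delta\le1/10$ and \eqref{eq:size} holds with $\ell_s=1/\eta_s$, then for every $\Lambda$,
\[
\sup_{\Lambda'\subset\Lambda}\Ex(\Lambda')\asymp\Big(\kappa+\sqrt{\log(1/\delta)}\Big)\sigma+w.
\]
\end{corollary}

Thus any guarantee, for any learner, that does not get worse when weights are removed from $\Lambda$ is at least $c\,\xi(\Lambda)$. The supremum over subsets cannot be dropped, as Proposition~\ref{prop:ball} below shows.

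\subsection{Proof Sketch}

We first show that $\kappa^2$ is comparable to the logarithm of the Hamming packing number of $\Pi$ at the single scale $1/8$, however many actions there are. This controls covers of $\Pi$ at all scales. With Fano's inequality it also gives Theorem~\ref{thm:lower}(a).

For Theorem~\ref{thm:upper}, the symmetrized error, maximized over pairs of policies, is a random seminorm $F$ of the vector $t_\lambda$. Chaining over $\Pi$ shows that $F(u)$ is of order $\kappa\log(eL)\|u\|_2$ with sub-Gaussian tails. We then chain over $T_\Lambda$, starting at the level whose entropy matches the square of that factor. The complexity of $\Pi$ is thus paid once.

For Theorem~\ref{thm:lower}(b), we draw the source means from a Gaussian prior slightly below the noise level. Some weight in $\Lambda$ then sees a signal of order $w$. We percolate on a chaining tree of $T_\Lambda$ to get a set $\Lambda'$ of much smaller width, on which the signal is typically negligible. A second prior forces the best aligned weight to lie in $\Lambda'$. Hypercontractivity shows that the data cannot distinguish the two priors, although they call for different policies.

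\subsection{Target Regret Bound}

Suppose a target distribution with value function $Q$ is not a mixture of the sources. As observed by \citet{CA}, adding and subtracting $Q_\lambda$ bounds the target regret of any $P\in\Delta(\Pi)$ by
\[
W_\Lambda(P)+2\min_{\lambda\in\Lambda}\sup_{\pi\in\Pi}|Q_\lambda(\pi)-Q(\pi)|.
\]
Theorem~\ref{thm:upper} applies directly to the first term.

\section{EXAMPLES}\label{sec:ex}

We work under the hypotheses of Corollary~\ref{cor:sharp}.

\paragraph{One Source}
Here $w=0$, and for every policy class
\[
\Ex\asymp B\sqrt{\frac{\kappa^2+\log(1/\delta)}{\eta n}}.
\]
For the class of all maps from $p$ contexts to $\cA$, we have $\kappa^2\asymp p\log|\cA|$, whereas the Natarajan dimension is $p$.

\paragraph{The Full Simplex}
Order the sources so that $\eta_1n_1\le\dots\le\eta_kn_k$, and put $a_s=B/\sqrt{\eta_sn_s}$. Then $w\le\E\max_s|a_sZ_s|\le2w+\sigma$, and the middle term is comparable to $\max_sa_s\sqrt{\log(1+s)}$ \citep[Lemmas 2.3 and 2.4]{vH}. Hence
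\[
\Ex(\Delta([k]))\asymp B\max_{s\in[k]}\sqrt{\frac{\kappa^2+\log(s/\delta)}{\eta_sn_s}}.
\]
For balanced sources this is $\sqrt{Vk(\kappa^2+\log(k/\delta))/n}$. For large $n$, the best choice of $\epsilon$ in \eqref{eq:old} gives order $\kappa\sqrt{Vk(k\log n+\log(1/\delta))/n}$.

\paragraph{A Box of Weights}
Let $k$ be even, $n_s=n/k$, $V_s=V$ and $\Lambda=\{\lambda:\max_s|k\lambda_s-1|\le k^{-1/2}\}$. Then $\sigma\asymp\sqrt{V/n}$ and $w\le\sqrt{V/n}$. So $\Ex(\Lambda)\asymp\sqrt{V(\kappa^2+\log(1/\delta))/n}$, with no dependence on $k$. Perturbing pairs of sources in opposite directions and using Lemma~\ref{lem:vc}(b) shows that $\log|\Lambda_\epsilon|\ge ck$ for $\epsilon\le c/\sqrt k$. Thus \eqref{eq:old}, and its additive version, are at least $c\sqrt{Vk/n}$ for every $\epsilon$ once $n\ge k^2V/B^2$.

\paragraph{A Small $\chi^2$ Ball}
A set can be much easier than its subsets. The following is proved in Appendix~\ref{app:ball}.

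\begin{proposition}\label{prop:ball}
Fix a finite $\Pi$, $B=1$, $\eta_s=\eta$ and $\delta=1/10$. Let $k$ and $n_s=m$ be even, and let $\Lambda=\{\lambda:\chi^2(\lambda\|\bar n)\le n^{-1/2}\}$. Then $\Ex(\Lambda)\le C_{\Pi,\eta}\,n^{-1/2}$, whereas $w\ge c(k/m)^{1/4}n^{-1/2}$.
\end{proposition}

Condition \eqref{eq:size} allows $m$ of order $\log k$, so the ratio $w/\Ex(\Lambda)$ is unbounded.

\section{CONCLUSION}

Robustness to a set of mixtures adds the Gaussian width of that set to the usual cost of policy learning. Minimizing the empirical worst-case regret attains this rate, and no learner can do better on all subsets of the weight set. The entropy integral, which was introduced for upper bounds, also determines the minimax rate of each individual policy class.

\appendix

\section{AUXILIARY RESULTS}\label{app:aux}

This appendix collects the standard facts that we use. The $\varepsilon_i$ are independent uniform signs, and $\gamma$ is the standard Gaussian measure on $\R^k$.

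\begin{lemma}[Packing]\label{lem:vc}
(a) \citep{H95} Under any probability measure, an $r$-separated family in a class of sets of VC dimension $d$ has at most $e(d+1)(2e/r)^d$ members, for $r\in(0,1]$.

(b) (Varshamov--Gilbert) The cube $\{0,1\}^d$ contains at least $e^{d/8}$ points at pairwise Hamming distance greater than $d/4$.
\end{lemma}

\begin{lemma}[Relative deviations; {\citealp[Theorem 3]{H92}}]\label{lem:rel}
Let $\mathcal H$ be a class of functions with values in $[0,b]$, and let $a>0$. Suppose that $\mathcal H$ has an $L_1$ cover of radius $ca$ and size $N$ under every empirical measure. For the mean $\hat\E$ over $m$ i.i.d.\ observations,
\[
\P\big(\exists f\in\mathcal H:\ \hat\E f>2\E f+a\big)\le4Ne^{-cam/b}.
\]
\end{lemma}

\begin{lemma}[Dudley's inequality; {\citealp[Theorem 8.1.6]{Ver}}]\label{lem:dudley}
Let $S\subset\R^m$ have Euclidean diameter at most $\Delta$ and covering numbers $N(\epsilon)$. For $x\ge0$, with probability at least $1-2e^{-x^2}$,
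\[
\sup_{y,y'\in S}\langle\varepsilon,y-y'\rangle\le C\Big(\int_0^\Delta\sqrt{\log N(\epsilon)}\,d\epsilon+\Delta x\Big).
\]
\end{lemma}

\begin{lemma}[Symmetrization and contraction]\label{lem:sym}
(a) Let $S(f)=\sum_if_i(O_i)$, where the $O_i$ are independent and $f$ ranges over a class with $\operatorname{Var}S(f)\le v^2$. Then
\[
\P\Big(\sup_f|S(f)-\E S(f)|>2x+2v\Big)\le4\,\P\Big(\sup_f\Big|\sum_i\varepsilon_if_i(O_i)\Big|>x\Big).
\]
(b) If $h$ is convex, then $\E h(\varepsilon_1a_1,\dots,\varepsilon_ka_k)$ is nondecreasing in each $|a_s|$.
\end{lemma}
\begin{proof}
For (a), let $S'$ be an independent copy. For each $f$, Chebyshev's inequality gives $|S'(f)-\E S(f)|\le2v$ with probability at least $1/2$. So the left side is at most $2\P(\sup_f|S-S'|>2x)$. Now insert random signs and use the triangle inequality. For (b), the expectation is an even convex function of each $a_s$.
\end{proof}

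\begin{lemma}[Majorizing measures; {\citealp[Theorem 2.4.1]{Tal}}]\label{lem:mm}
A finite set $T\subset\R^k$ has nested partitions $\cB_0=\{T\},\cB_1,\dots$, with $|\cB_j|\le2^{2^j}$ and with only singleton cells for large $j$, that have the following property. Choose a point in each cell, and let $t^{(j)}$ be the point chosen in the cell of $\cB_j$ that contains $t$. Then
\[
\max_{t\in T}\sum_{j\ge1}2^{j/2}\|t^{(j)}-t^{(j-1)}\|_2\le Cw(T).
\]
\end{lemma}

We call $t^{(j)}-t^{(j-1)}$ a \emph{link} of level $j$. It depends only on the cell of $\cB_j$ that contains $t$.

\begin{lemma}[Gaussian inequalities]\label{lem:gauss}
(a) (Poincar\'e) A $\sigma$-Lipschitz function has variance at most $\sigma^2$ under $\gamma$.

(b) \citep{Nelson} For $\rho\in(0,1)$, let $U_\rho f(y)=\E f(\rho y+\sqrt{1-\rho^2}Z)$ with $Z\sim\gamma$. Then $\|U_\rho f\|_{L^2(\gamma)}\le\|f\|_{L^{1+\rho^2}(\gamma)}$.
\end{lemma}

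\begin{lemma}[Testing; {\citealp[Chapter 2]{Tsy}}]\label{lem:test}
Suppose $M\ge2$ distributions have pairwise Kullback--Leibler divergences at most $K$. The largest error probability of any test between them is at least $1-(K+\log2)/\log M$, and also at least $e^{-K}/4$.
\end{lemma}

\section{COMPLEXITY AND HETEROGENEITY MEASURES}

\subsection{The Entropy Integral Is Determined by One Scale}

Let $D$ be the logarithm of the largest number of policies in $\Pi$ that are at pairwise $d_\nu$-distance greater than $1/8$ for some probability measure $\nu$. Since $|\Pi|\ge2$, we have $D\ge\log2$.

\begin{lemma}\label{lem:scale}
We have $D/16\le\kappa^2\le CD$. Moreover, for every probability measure $\nu$ and $r\in(0,1]$, the class $\Pi$ can be partitioned into at most $\exp(C\kappa^2\log^2(e/r))$ cells of $d_\nu$-diameter at most $r$.
\end{lemma}
\begin{proof}
By the law of large numbers, a finite family with pairwise distances greater than $1/8$ under $\nu$ has the same property under some empirical measure. Hence $e^D\le N_{\mathrm H}(1/16)$. Restricting the entropy integral to $[0,1/4]$ gives $\kappa\ge\sqrt D/4$.

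Fix $\pi_0\in\Pi$ and put $E_\pi=\{x:\pi(x)\ne\pi_0(x)\}$. Note that $E_\pi\triangle E_{\pi'}\subset\{\pi\ne\pi'\}$. If the sets $E_\pi$ shatter $d$ points, then Lemma~\ref{lem:vc}(b) and the uniform measure on these points give $D\ge d/8$. So the sets $E_\pi$ have VC dimension at most $8D$.

Now let $\mathcal C\subset\Pi$ have $d_\nu$-diameter at most $r$, and take $\pi_0\in\mathcal C$. By Lemma~\ref{lem:vc}(a), $\mathcal C$ splits into at most $\exp(CD\log(e/r))$ groups, each with a center $S\in\{E_\pi:\pi\in\mathcal C\}$ such that $\nu(E_\pi\triangle S)\le r/8$ for every $\pi$ in the group. In particular $\nu(S)\le r$.

If $\nu(S)>0$, a maximal $1/8$-separated family under $\nu(\cdot\mid S)$ splits the group into at most $e^D$ parts of diameter at most $1/4$ under $\nu(\cdot\mid S)$. If $\nu(S)=0$, we leave the group whole. For $\pi,\pi'$ in one part,
\[
d_\nu(\pi,\pi')\le\tfrac14\nu(S)+\nu(E_\pi\setminus S)+\nu(E_{\pi'}\setminus S)\le r/2.
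\]
So halving the diameter multiplies the number of cells by at most $\exp(CD\log(e/r))$. Starting from diameter $1$, we reach diameter $r$ with at most $\exp(CD\log^2(e/r))$ cells. This proves the partition claim, because $D\le16\kappa^2$. It also gives $\kappa\le C\sqrt D\int_0^1\log(e/\epsilon^2)\,d\epsilon\le C\sqrt D$.
\end{proof}

\subsection{Width and Covering Numbers}

The first bound in \eqref{eq:width} is the Cauchy--Schwarz inequality. For the second, replacing each weight by its nearest point of $\Lambda_\epsilon$ gives
\[
h_{T_\Lambda}(Z)\le\max_{\lambda\in\Lambda_\epsilon}\langle t_\lambda,Z\rangle+\epsilon\max_s|Z_s|\sqrt{V_s/n_s}.
\]
The expected maximum of $N$ centered Gaussians of variance at most $v^2$ is at most $v\sqrt{2\log N}$. Apply this to both terms.

\section{BOUNDING MIXTURE REGRET}

\subsection{Bounding the Mixture Empirical Process}

We first treat scores that do not depend on the sample. Let $O_i^s$ be the $i$th observation of source $s$, and let $\hat\E_s$ be the mean over these $n_s$ observations. Put
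\[
g^s_{\pi,\pi'}=\big(\Gh^s(\pi(X))-\Gh^s(\pi'(X))\big)/\sqrt{V_s}.
\]

\begin{proposition}\label{prop:dev}
Let fixed score functions satisfy Assumption~\ref{as:score}(a)--(c), and let \eqref{eq:size} hold. With probability at least $1-\delta/2$,
\[
\sup_{\lambda\in\Lambda}\sup_{\pi,\pi'\in\Pi}\Big|\sum_s\lambda_s\sqrt{V_s}\,(\hat\E_s-\E_s)g^s_{\pi,\pi'}\Big|\le C\xi(\Lambda).
\]
\end{proposition}
\begin{proof}
Put $\epsilon_0=1/\log(e\ell)$ and $\kappa_L=\kappa\log(eL)$.

\emph{Comparing empirical and population distances.}
The functions $(g^s_{\pi,\pi'})^2$ take values in $[0,4\ell_s]$. Moving each of $\pi,\pi'$ by at most $r$ in empirical Hamming distance changes such a function by at most $8\ell_sr$ in empirical $L_1$ distance. By Lemma~\ref{lem:scale}, these functions have $L_1$ covers of radius $c\epsilon_0^2$ whose logarithmic size is at most $C\kappa^2\log^2(e\ell)$. By Lemma~\ref{lem:rel} and \eqref{eq:size}, the event
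\begin{equation}\label{eq:good}
\hat\E_s(g^s_{\pi,\pi'})^2\le2\E_s(g^s_{\pi,\pi'})^2+\epsilon_0^2\qquad\text{for all }s,\pi,\pi'
\end{equation}
fails with probability at most $\sum_s4\exp\big(C\kappa^2\log^2(e\ell)-cn_s\epsilon_0^2/\ell_s\big)\le\delta/16$.

\emph{Chaining over policies.}
Fix a sample satisfying \eqref{eq:good}. For $u\in\R^k$, define
\[
F(u)=\sup_{\pi,\pi'}\sum_s\frac{u_s}{\sqrt{n_s}}\sum_{i=1}^{n_s}\varepsilon_i^s\,g^s_{\pi,\pi'}(O_i^s).
\]
Exchanging $\pi$ and $\pi'$ changes the sign of the sum, so $F$ is a seminorm. Let $\|u\|_2=1$. The Euclidean distance relevant to Lemma~\ref{lem:dudley} is given by $\hat d(\pi,\pi')^2=\sum_su_s^2\hat\E_s(g^s_{\pi,\pi'})^2$. By \eqref{eq:good} and Assumption~\ref{as:score}(a), $\hat d^2\le8+\epsilon_0^2\le9$.

Let $v_s(x)=\max_a\E_s[\Gh^s(a)^2\mid X=x]/V_s$. Conditioning on $X$ gives
\[
\E_s(g^s_{\pi,\pi'})^2\le4\E_s\big[v_s(X)\one\{\pi(X)\ne\pi'(X)\}\big].
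\]
The measure $\sum_su_s^2\E_s[v_s(X)\one\{X\in\cdot\}]$ has mass at most $L$, so it is at most $L\nu$ for some probability measure $\nu$. Let $\hat\nu$ be the mixture of the empirical context distributions with weights $u_s^2$. Then
\[
\hat d^2\le8L\,d_\nu+\epsilon_0^2\qquad\text{and}\qquad\hat d^2\le4\ell\,d_{\hat\nu}.
\]
Apply Lemma~\ref{lem:scale} to $\nu$ with $r=\epsilon^2/(16L)$ when $\epsilon\ge2\epsilon_0$, and to $\hat\nu$ with $r=\epsilon^2/(4\ell)$ when $\epsilon<2\epsilon_0$. In both cases the cells have $\hat d$-diameter at most $\epsilon$. Dudley's integral is therefore at most
\[
C\kappa\int_0^{2\epsilon_0}\log\frac{4e\ell}{\epsilon^2}\,d\epsilon+C\kappa\int_{2\epsilon_0}^3\log\frac{16eL}{\epsilon^2}\,d\epsilon\le C\kappa_L.
\]
By Lemma~\ref{lem:dudley} and homogeneity, for every $u\in\R^k$ and $x\ge0$,
\begin{equation}\label{eq:Ftail}
\P_\varepsilon\big(F(u)>C(\kappa_L+x)\|u\|_2\big)\le2e^{-x^2}.
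\end{equation}

\emph{Chaining over weights.}
Let $T\subset T_\Lambda$ be finite, and take the partitions of Lemma~\ref{lem:mm}. Let $j_0$ be the least integer with $2^{j_0}\ge\kappa_L^2+\log(64/\delta)$. Apply \eqref{eq:Ftail} with $x^2=2^{j+1}$ to the points $t^{(j_0)}$ when $j=j_0$, and to the links of level $j$ when $j>j_0$. The total failure probability is at most
\[
\sum_{j\ge j_0}2^{2^j}\cdot2e^{-2^{j+1}}\le4e^{-2^{j_0}}\le\delta/16.
\]
Outside this event, since $\kappa_L\le2^{j/2}$ for $j\ge j_0$, every $t\in T$ satisfies
\[
F(t)\le F(t^{(j_0)})+\sum_{j>j_0}F(t^{(j)}-t^{(j-1)})\le C2^{j_0/2}\sigma+Cw(T)\le C\xi(\Lambda).
\]
Let $T$ increase to a dense subset of $T_\Lambda$. As $F$ is continuous, $\sup_{T_\Lambda}F\le C\xi(\Lambda)$ with conditional probability at least $1-\delta/16$.

\emph{Removing the signs.}
Unconditionally, this bound fails with probability at most $\delta/8$. Each sum in the proposition has variance at most $4\sigma^2$, and $\sup_{T_\Lambda}F$ is the supremum of the symmetrized sums. Lemma~\ref{lem:sym}(a) with $v=2\sigma\le C\xi(\Lambda)$ completes the proof.
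\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Fix a fold and condition on the other fold. Whenever the fitted scores satisfy Assumption~\ref{as:score}(a)--(c), Proposition~\ref{prop:dev} applies with the fold sizes in place of the $n_s$. These sizes are at least $n_s/3$. So $\sigma$ grows by a factor of at most $\sqrt3$, and by Lemma~\ref{lem:sym}(b) the same holds for $w$.

By Assumption~\ref{as:data}(b),
\[
\E_s[\Gh^s(a)\mid X]-\mu_s(X;a)=e_s(a\mid X)\,(\hat\mu_s-\mu_s)(X;a)\,(\omega_s-\hat\omega_s)(X;a).
\]
The Cauchy--Schwarz inequality then gives $|\E_s\Gh^s(\pi(X))-Q_s(\pi)|\le\beta_s$ for every $\pi$. Averaging over the two folds, we find that with probability at least $1-\delta-\delta_0$,
\[
\sup_{\lambda,\pi,\pi'}\big|\hat Q_\lambda(\pi')-\hat Q_\lambda(\pi)-Q_\lambda(\pi')+Q_\lambda(\pi)\big|\le C\xi(\Lambda)+2\beta.
\]
Average over $\pi\sim P$ and maximize over $\pi'$ and $\lambda$. This gives $|\hat W_\Lambda(P)-W_\Lambda(P)|\le C\xi(\Lambda)+2\beta$ for all $P\in\Delta(\Pi)$. Applying this to $\hat P$ and to each competitor in $\cP$ proves the theorem. \qed

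\subsection{Proof of Corollary \ref{cor:dr}}

Clipping gives $|\Gh^s(a)|\le3B/\eta_s$ and
\[
|\Gh^s(a)-\Gamma^s(a)|\le\eta_s^{-1}|\hat\mu_s-\mu_s|(X;a)+2B|\hat\omega_s-\omega_s|(X;a).
\]
Hence $\E_s\sum_a(\Gh^s(a)-\Gamma^s(a))^2\to0$ in probability. So Assumption~\ref{as:score} holds with $V_s=2V$, $L=\bar V/V$, constant $\ell_s$, $\beta_s=o(n_s^{-1/2})$ and $\delta_0=o(1)$. Condition \eqref{eq:size} eventually holds. Finally,
\[
\beta\le\sqrt{\sk/n}\,\Big(\sum_sn_s\beta_s^2\Big)^{1/2}=o\Big(\sqrt{\sk/n}\Big),
\]
which is absorbed into the first term. \qed

\section{LOWER BOUNDS ON MIXTURE REGRET}\label{app:lower}

By scaling we take $B=1$. Put $m_s=\eta_sn_s$, so that $t_\lambda=(\lambda_s/\sqrt{m_s})_s$. The hypothesis of Theorem~\ref{thm:lower} implies $m_s\ge\log(2k)$.

\subsection{Proof of Theorem \ref{thm:lower}(a)}

Let $\lambda^*\in\Lambda$ attain $\sigma$. Choose $\nu$ and policies $\pi_1,\dots,\pi_M$, with $\log M=D$, at pairwise $d_\nu$-distance greater than $1/8$. Put
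\[
b^2=\frac{\max\{D,\log(1/\delta)\}}{80},\qquad\epsilon_s=\frac{b\lambda_s^*}{m_s\sigma}.
\]
Then $\sum_s\lambda_s^*\epsilon_s=b\sigma$ and $\sum_sm_s\epsilon_s^2=b^2$. Since $D\le16\kappa^2$, we also have $\epsilon_s\le b/\sqrt{m_s}\le1/2$.

In every source, let $X\sim\nu$. Fix an action $a_0$ with reward $0$. Source $s$ logs each other action with probability $\eta_s$, and logs $a_0$ with the remaining probability. In instance $j$, an action $a\ne a_0$ has reward in $\{-1,1\}$, with conditional mean $\epsilon_s$ if $a=\pi_j(X)$ and $-\epsilon_s$ otherwise.

In instance $j$, the action $\pi_j(x)$ beats every other action by at least $\epsilon_s$ in source $s$. So $W_\Lambda(\pi_j)=0$. Any randomized policy $P$ has excess regret at least $b\sigma$ times the probability that $P(X)\ne\pi_j(X)$. For two different indices $j$, these probabilities sum to more than $1/8$. A policy with excess regret at most $b\sigma/16$ therefore determines $j$.

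At each context, two instances differ on at most two actions, each logged with probability $\eta_s$. For $\epsilon\le1/2$, the divergence between sign variables with means $\epsilon$ and $-\epsilon$ is $\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le4\epsilon^2$. So the divergence between the data in any two instances is at most $8\sum_sm_s\epsilon_s^2=8b^2$.

Now apply Lemma~\ref{lem:test}. If $D\ge\log(1/\delta)\ge\log10$, some instance has error probability at least $0.9-\log2/\log10>\delta$. Otherwise, some instance has error probability at least $\delta^{1/10}/4>\delta$. Hence $\Ex(\Lambda)\ge b\sigma/16$, and Lemma~\ref{lem:scale} gives $b\ge c(\kappa+\sqrt{\log(1/\delta)})$. \qed

\subsection{Thinning a Set Without Detection}

\begin{proposition}\label{prop:thin}
Let $\rho\in(0,1/2]$, and let $T$ be a finite subset of the Euclidean ball of radius $\sigma$ in $\R^k$. Let $\mathsf t:\R^k\to T$ be measurable, and let $G\subset\R^k$ satisfy $\gamma(G)\ge0.99$. There are a nonempty set $T'\subset T$ and a probability measure $\gamma_1$ such that:
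\begin{enumerate}
\item[(i)] $w(T')\le C_0\rho\,w(T)+C_\rho\sigma$, where $C_0$ is universal and $C_\rho$ depends only on $\rho$;
\item[(ii)] $\gamma_1\{z\in G:\mathsf t(z)\in T'\}=1$;
\item[(iii)] if $Z\sim\gamma_1$ and $Z'\sim\gamma$ are independent, the law of $\rho Z+\sqrt{1-\rho^2}Z'$ is within total variation distance $0.1$ of $\gamma$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Constructing the random subset.}
Take the partitions $\cB_0,\dots,\cB_J$ of Lemma~\ref{lem:mm}, where $\cB_J$ consists of singletons. View the cells as the nodes of a tree, counting cells at different levels as different nodes. Write $K^-$ for the parent of $K$. Let $\chi_K(z)=\one\{\mathsf t(z)\in K\}$ and $q(K)=\int\chi_K\,d\gamma$, and delete the cells with $q(K)=0$. Set $p(T)=1$ at the root, and for $K\in\cB_j$ with $j\ge1$ set
\[
p(K)=\min\{p(K^-),\,M_jq(K)\},\qquad M_j=10^4\cdot2^j\cdot\big(2^{2^j}\big)^{2\rho^2}.
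\]
Independently, declare each non-root node $K$ open with probability $p(K)/p(K^-)$. A node \emph{survives} if it and all its non-root ancestors are open, which has probability $p(K)$. Let $T'$ be the set of surviving leaves, and put
\[
a_t=\frac{\one\{t\in T'\}}{p(t)},\qquad\varphi=\sum_ta_t\chi_t,
\]
where $t$ ranges over the leaves. Then $\E\varphi=1$ almost everywhere.

\emph{Bounding the second moment.}
If $K_*$ is the deepest node containing both $t$ and $t'$, then $\E a_ta_{t'}=1/p(K_*)$. For $K\in\cB_j$, the increment $1/p(K)-1/p(K^-)$ vanishes unless $p(K)=M_jq(K)$. Summing the increments from the root to $K_*$ gives
\[
\E a_ta_{t'}\le1+\sum_{j=1}^J\sum_{K\in\cB_j}\frac{\one\{t,t'\in K\}}{M_jq(K)}.
\]
Multiply by $\langle U_\rho\chi_t,U_\rho\chi_{t'}\rangle_{L^2(\gamma)}\ge0$ and sum over $t$ and $t'$. Since $\E\int U_\rho\varphi\,d\gamma=1$, we get
\[
\E\|U_\rho\varphi-1\|_2^2=\E\|U_\rho\varphi\|_2^2-1\le\sum_{j=1}^J\sum_{K\in\cB_j}\frac{\|U_\rho\chi_K\|_2^2}{M_jq(K)}.
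\]
By Lemma~\ref{lem:gauss}(b), $\|U_\rho\chi_K\|_2^2\le q(K)^{2/(1+\rho^2)}\le q(K)^{2-2\rho^2}$. By concavity, $\sum_{K\in\cB_j}q(K)^{1-2\rho^2}\le|\cB_j|^{2\rho^2}$. The right side is therefore at most $\sum_{j\ge1}10^{-4}2^{-j}=10^{-4}$.

\emph{Choosing a realization.}
Let $\varphi_G=\varphi\one_G$. The operator $U_\rho$ is a contraction on $L^1(\gamma)$, and $\E\|\varphi-\varphi_G\|_1\le0.01$. So $\E\|U_\rho\varphi_G-1\|_1\le0.02$, and with probability at least $0.8$,
\begin{equation}\label{eq:l1}
\|U_\rho\varphi_G-1\|_1\le0.1.
\end{equation}
The expected number of surviving nodes at level $j$ is $\sum_Kp(K)\le M_j$. By Markov's inequality, with probability at least $1/2$ there are at most $N_j=2^{j+1}M_j$ of them for every $j\ge1$. Fix a realization with both properties.

Put $\bar\varphi=\int\varphi_G\,d\gamma$. By \eqref{eq:l1}, $|\bar\varphi-1|\le0.1$, so $T'$ is nonempty. Let $\gamma_1$ have density $\varphi_G/\bar\varphi$ with respect to $\gamma$. Then (ii) holds. Since $U_\rho$ is self-adjoint, the law in (iii) has density $U_\rho\varphi_G/\bar\varphi$. Its $L^1(\gamma)$ distance from $1$ is at most $0.1+|\bar\varphi-1|\le0.2$, which gives (iii).

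\emph{Bounding the width.}
The points of $T'$ use at most $N_j$ links of level $j$. Put $x_j=\sqrt{2(\log N_j+j)}$, so that $x_j\le C(\rho2^{j/2}+\sqrt j)$. Let $Z\sim\gamma$ and $y\ge1$. The probability that $\langle u,Z\rangle>yx_j\|u\|_2$ for some $j$ and some such link $u$ of level $j$ is at most $\sum_{j\ge1}e^{-y^2j}$. Summing along the chain of each point and integrating in $y$ gives
\[
w(T')=\E\max_{t\in T'}\langle t-t^{(0)},Z\rangle\le C\max_{t\in T}\sum_{j\ge1}\big(\rho2^{j/2}+\sqrt j\big)\|t^{(j)}-t^{(j-1)}\|_2.
\]
We have $\sqrt j\le\rho2^{j/2}$ outside a finite set of levels that depends only on $\rho$. Links have length at most $2\sigma$, so these levels contribute at most $C_\rho\sigma$. By Lemma~\ref{lem:mm}, the other levels contribute at most $C_0\rho\,w(T)$.
\end{proof}

\subsection{From Thinning to Regret}

\begin{proposition}\label{prop:width}
Under the hypotheses of Theorem~\ref{thm:lower}, there is a universal $C_1$ with the following property. If $\Lambda_0\subset\Lambda$ is finite and $T=T_{\Lambda_0}$ has $w(T)\ge C_1\sigma$, then $\Ex(\Lambda')\ge c\,w(T)$ for some $\Lambda'\subset\Lambda_0$. If in addition $\Lambda_0$ is the set of vertices of the simplex, then $\Ex(\Delta([k]))\ge c\,w(T)$.
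\end{proposition}
\begin{proof}
\emph{Three policies in a line.}
We construct a context distribution and a function $\psi(x,a)\in[0,1]$ such that $\psi(P):=\E\psi(X,P(X))$ equals $0$, $1/2$ and $1$ at three policies $\pi^0,\pi^1,\pi^2\in\Pi$.

Take three distinct policies. If they choose three different actions at some context, let $X$ be that context. Give these actions the values $0,1/2,1$, and give all other actions the value $0$. If there is no such context, then at some $x_1$ one policy $\pi^0$ differs from the other two, which agree. Those two differ at some $x_2$, where $\pi^0$ must agree with one of them. Call that one $\pi^1$ and the other $\pi^2$. Let $X$ be uniform on $\{x_1,x_2\}$ and put $\psi(x,a)=\one\{a=\pi^2(x)\}$.

In both cases $\psi(x,\pi^0(x))=0$, and $\psi(x,\cdot)$ is nonzero on at most two actions. Source $s$ logs each action other than $\pi^0(x)$ with probability $\eta_s$.

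\emph{Constructing the priors.}
Let $\Phi$ be the standard normal distribution function. Fix the universal constants
\[
c_0=\Phi'(3),\qquad\rho=\min\{1/2,\ c_0/(320C_0)\},\qquad\tau=\rho/4.
\]
Define $f:\R^k\to\R^k$ by
\[
f(z)_s=\frac{\sqrt{m_s}}{\tau}\Big(\Phi\big(\tau z_s/\sqrt{m_s}\big)-\frac12\Big).
\]
Each coordinate is an odd, increasing, $1$-Lipschitz function of $z_s$. Since $m_s\ge\log(2k)$, we have $|f(z)_s|\ge c_0|z_s|$ on the set $H=\{z:\|z\|_\infty\le3\sqrt{\log(2k)}\}$, and $\gamma(H)\ge1/2$.

Let $Z\sim\gamma$ and $\tilde w=\E h_T(f(Z))$. Condition on $(|Z_s|)_s$ and apply Lemma~\ref{lem:sym}(b). This gives $\E h_S(\pm f(Z))\le w(S)$ for every nonempty $S\subset T$. The conditional expectation of $h_T(f(Z))$ is always nonnegative, so the same lemma and Lemma~\ref{lem:gauss}(a) give
\[
\tilde w\ge c_0\E[\one_H(Z)h_T(Z)]\ge c_0\big(w(T)/2-\sigma\big)\ge c_0w(T)/4,
\]
provided $C_1\ge4$. Take $C_1$ large enough that also $\tilde w\ge\max\{600,80C_\rho\}\sigma$.

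For $S\subset T$, the functions $h_S(\pm f(\cdot))$ are $\sigma$-Lipschitz. By Chebyshev's inequality, with probability at least $0.99$ both are within $15\sigma\le\tilde w/40$ of their common mean. Let $G$ be this event for $S=T$, and let $\mathsf t(z)$ maximize $\langle t,f(z)\rangle$ over $T$. Proposition~\ref{prop:thin} yields $T'=T_{\Lambda'}$ and $\gamma_1$ with
\[
w(T')\le c_0w(T)/320+C_\rho\sigma\le\tilde w/40.
\]
Put $b=\tau\tilde w$ and $\theta_\lambda(z)=\tau\langle t_\lambda,f(z)\rangle-b/10$. The Chebyshev bound for $S=T'$ shows that, with $\gamma$-probability at least $0.99$,
\begin{equation}\label{eq:null}
\max_{\lambda\in\Lambda'}\theta_\lambda(z)\le-b/20.
\end{equation}
Property (ii) and the definition of $G$ show that, $\gamma_1$-almost surely,
\begin{equation}\label{eq:alt}
\max_{\lambda\in\Lambda'}\theta_\lambda(z)\ge7b/8\qquad\text{and}\qquad\max_{\lambda\in\Lambda'}|\theta_\lambda(z)|\le9b/8.
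\end{equation}

\emph{Constructing the instances.}
For $z\in\R^k$, let the potential rewards in source $s$ be
\[
Y(a)=\psi(X,a)\Big(\tfrac12\operatorname{sign}\big(\tau z_s/\sqrt{m_s}+\zeta\big)-\tfrac b{10}\Big),
\]
where $\zeta$ is a fresh standard normal variable for each observation. Since $\tau\langle t_\lambda,f(z)\rangle=\sum_s\lambda_s(\Phi(\tau z_s/\sqrt{m_s})-1/2)\le1/2$, we have $b\le1/2$. So Assumption~\ref{as:data} holds. Every randomized policy satisfies $Q_\lambda(P)=\psi(P)\theta_\lambda$, and hence
\[
R_\lambda(P)=\max\{\theta_\lambda,0\}-\psi(P)\theta_\lambda.
\]
Under \eqref{eq:null}, $W_{\Lambda'}(\pi^0)=0$, and any $P$ with $\psi(P)>1/4$ has excess regret greater than $b/80$. Under \eqref{eq:alt}, $W_{\Lambda'}(\pi^1)=\frac12\max_{\Lambda'}|\theta_\lambda|\le9b/16$. Any $P$ with $\psi(P)\le1/4$ then has excess regret at least $\frac34\cdot\frac78b-\frac9{16}b>b/80$.

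\emph{Comparing the laws of the data.}
The contexts and actions have a law that does not depend on $z$. Condition on them, and let $k_s$ count the observations of source $s$ with $\psi(X,A)\ne0$. This count is binomial with mean at most $2m_s$, so
\[
\P(\exists s:k_s>10m_s)\le\sum_se^{2(e-1)m_s-10m_s}\le k(2k)^{-6}\le1/64.
\]
Suppose that $k_s\le10m_s$ for all $s$. The observed rewards of source $s$ are functions of $k_s$ independent $N(\tau z_s/\sqrt{m_s},1)$ variables. Their normalized sum is sufficient for $z_s$ and has law $N(r_sz_s,1)$, where $r_s=\tau\sqrt{k_s/m_s}\le\rho$. It can be simulated from $\rho z_s+\sqrt{1-\rho^2}Z_s'$ by multiplying by $r_s/\rho$ and adding independent Gaussian noise.

So the rewards can be generated from $\rho z+\sqrt{1-\rho^2}Z'$ without knowledge of $z$. When $z\sim\gamma$, this vector has law $\gamma$. By property (iii), the laws of the data under the priors $\gamma$ and $\gamma_1$ are within total variation distance $0.1+1/64$.

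\emph{Combining results.}
For any learner $\hat P$, it follows that
\[
\P_{\gamma}\big(\psi(\hat P)>1/4\text{ and \eqref{eq:null} holds}\big)+\P_{\gamma_1}\big(\psi(\hat P)\le1/4\big)\ge1-0.1-\tfrac1{64}-0.01>0.8.
\]
Hence for some $z$ the excess regret exceeds $b/80$ with probability greater than $0.4$. This proves $\Ex(\Lambda')\ge b/80\ge c\,w(T)$.

Finally, suppose $\Lambda_0$ is the set of vertices, so that $\Lambda'$ corresponds to a set of sources. In every other source, replace $z_s$ by $0$ in the definition of the rewards. Those sources carry no information about $z$, and $\theta$ equals $-b/10$ at their vertices. As $\theta_\lambda$ is affine in $\lambda$, \eqref{eq:null} and \eqref{eq:alt} now hold with $\Delta([k])$ in place of $\Lambda'$. The rest of the proof is unchanged.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}(b) and (c)}

Suppose first that $w\le2C_1(\kappa+\sqrt{\log(1/\delta)})\sigma$. Then part (a), applied to $\{\lambda^*\}$ and to $\Lambda$, gives (b) and (c) respectively.

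Otherwise $w\ge2C_1\sigma$ and $\xi(\Lambda)\le Cw$. Choose a finite $\Lambda_0\subset\Lambda$ with $w(T_{\Lambda_0})\ge w/2$. For the simplex choose its vertices, which have width exactly $w$. Proposition~\ref{prop:width} gives both claims. \qed

\subsection{Proof of Proposition \ref{prop:ball}}\label{app:ball}

Put $r=n^{-1/4}$. Pair up the sources. The ball contains every weight vector that gives $(1+r)/k$ to one source of each pair and $(1-r)/k$ to the other. Choosing the better order in each pair gives $w\ge cr/\sqrt m=c(k/m)^{1/4}n^{-1/2}$.

For the upper bound we use the variance expansion of \citet{DN}. Fix $\pi,\pi'$ and let $\theta_s=Q_s(\pi')-Q_s(\pi)\in[-2,2]$. Let $\bar\theta$ be the mean of the $\theta_s$, let $\mathsf H$ be the centering projection on $\R^k$, and put $S=\|\mathsf H\theta\|_2^2/k$. Then
\begin{equation}\label{eq:expand}
\bar\theta+r\sqrt S-4r^2\le\max_{\lambda\in\Lambda}\langle\lambda,\theta\rangle\le\bar\theta+r\sqrt S.
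\end{equation}
The right side is the Cauchy--Schwarz inequality. If $\sqrt S\ge4r$, it is attained at the nonnegative weights $\lambda_s=(1+r(\theta_s-\bar\theta)/\sqrt S)/k$. If $\sqrt S<4r$, uniform weights give the left side.

Let $\theta',\theta''$ be the inverse propensity estimates of $\theta$ from the two halves of each source. Their coordinates are independent and unbiased, with variance $O(1/m)$. Here and below, implied constants depend only on $|\Pi|$ and $\eta$. So $\bar\theta$ is estimated with variance $O(1/n)$. The statistic $\hat S=\langle\theta',\mathsf H\theta''\rangle/k$ is unbiased for $S$, with variance $O(S/n+k/n^2)$.

By Chebyshev's inequality, with probability at least $0.9$ and for all pairs of policies, the error in $\bar\theta$ is $O(n^{-1/2})$ and $|\hat S-S|=O(\sqrt{S/n}+\sqrt k/n)$. The number $y=|\max\{\hat S,0\}^{1/2}-\sqrt S|$ satisfies $y\max\{y,\sqrt S\}\le|\hat S-S|$. Hence $y=O(k^{1/4}n^{-1/2})$.

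Since $r\le k^{-1/4}$ and $r^2=n^{-1/2}$, \eqref{eq:expand} yields estimates of every $\max_\lambda\langle\lambda,\theta\rangle$ with error $O(n^{-1/2})$. Maximizing over $\pi'$ estimates every $W_\Lambda(\pi)$ to the same accuracy. The policy with the smallest estimate has excess regret $O(n^{-1/2})$. \qed

\section{ADDITIONAL ALGORITHM DETAILS}\label{app:alg}

\subsection{Proof of Lemma \ref{lem:eg}}

The gains $\hat R_\lambda(\pi_i)$ lie in $[0,\hat B]$. The regret bound for exponential weights \citep[Theorem 2.2]{CBL} gives
\[
\max_{\lambda\in\Lambda_\epsilon}\hat R_\lambda(\hat P)\le\frac1I\sum_{i=1}^I\E_{\lambda\sim q_i}\hat R_\lambda(\pi_i)+\hat B\sqrt{\frac{\log|\Lambda_\epsilon|}{2I}}.
\]
Since $\pi_i$ is a best response to $q_i$, each term of the average is at most $\hat W_\Lambda(P)$ for every $P\in\Delta(\Pi)$. Finally, $\lambda\mapsto\hat R_\lambda(\hat P)$ is $\hat B$-Lipschitz in $\ell_1$. \qed

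\subsection{The Last Iterate}

Take one context, three actions and two sources, with deterministic reward vectors $(1,0,0.4)$ and $(0,1,0.4)$. Let $\Pi$ contain all three actions, let $\Lambda$ be the two vertices, and use the true nuisance parameters, so that $\hat Q_s=Q_s$. The three actions have worst-case regrets $1$, $1$ and $0.6$. Under every mixture, one of the first two actions has value at least $1/2$, so the third is never a best response. Every iterate therefore has excess regret $0.4$, whatever the sample size.

\section{ADDITIONAL DISCUSSION}

\subsection{The Second Moment Ratio}\label{app:var}

Proposition 2 of \citet{CA} bounds the uniform deviation of policy value differences by $C\kappa\sqrt{V\log(1/\delta)/n}+o_p(n^{-1/2})$ when there is one source. No universal $C$ makes this true, as the following example shows.

Let $X$ be uniform on $N$ points, and log two actions uniformly. Let $Y(0)=0$, and let $Y(1)$ be an independent uniform sign. Let $\Pi$ consist of the $N$ policies that choose action $1$ at exactly one point. Then $\kappa\le C$ by Lemma~\ref{lem:vc}(a), while $V=2/N$ and $\bar V=2$. The scores of the $N$ policies are centered and uncorrelated. By the central limit theorem, $\sqrt{n/V}$ times the uniform deviation converges in law to the range of $N$ independent standard normal variables. This range has order $\sqrt{\log N}=\sqrt{\log(\bar V/V)}$.

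Some dependence on $L$ is thus needed in Proposition~\ref{prop:dev}. We do not know whether $\log(eL)$ can always be replaced by its square root.

\subsection{Limitations \& Future Work}

Corollary~\ref{cor:sharp} determines the rate on the hardest subset of $\Lambda$. For $\Lambda$ itself, outside the cases settled above, we show only that the rate lies between $c(\kappa+\sqrt{\log(1/\delta)})\sigma$ and $C\xi(\Lambda)$. The simplex and the small $\chi^2$ ball show that both ends occur when the width dominates.

Our lower bounds are worst-case over instances with given $B$ and $(\eta_s)$. They do not show that the moments $V_s$ of a particular instance give its exact difficulty. Condition \eqref{eq:size} also excludes sources too small to support learning on their own.

Finally, our contribution is statistical. The algorithm of Section~\ref{sec:alg} still enumerates a cover of $\Lambda$, which can be exponentially large in $k$.

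\end{document}
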